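# Worst-case error of the phase-averaged root in a GI/MSP/1/∞ queue with single exponential vacation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail approximations for the stable $GI/MSP/1/\infty$ queue rest on the dominant root $z_*$ of $\det[zI-S(z)]=0$. Banik, Chaudhry and Avram proposed to approximate this root by averaging over the service phase, which leads to $z=\bar\pi S(z)\mathbf e$. We study this equation and its refinement $z^k=\bar\pi S(z)^k\mathbf e$, whose root $\hat z_k$ tends to $z_*$. The error is measured by $R_k=\ln z_*/\ln\hat z_k$.

With $m$ service phases, any phase-type arrival law of order $\eta$ and any load, the supremum of $R_k$ lies between $m-1$ and $m+2\sqrt{m-1}$, provided $m\ge 8k\eta$. For large $m$, the refinement makes the worst case worse. The supremum over all $k$ is asymptotic to $m/\ln2$ for Markov-modulated Poisson service, at every arrival law and load. It is asymptotic to $2m$ when the service process, arrival law and load are all unrestricted. For fixed $k$, two phases suffice to bring $R_k$ arbitrarily close to zero. The upper bounds follow from an exponential-moment inequality for stationary continuous-time Markov chains whose constant depends only on the number of states.

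## 1. Introduction

Correlated service times are commonly modelled by a Markovian service process (MSP). For renewal input, Chaudhry, Samanta and Pacheco [4] expressed the queue-length distribution through the roots of $\det[zI-S(z)]=0$ in the unit disc. Here $S(z)$ is the matrix generating function of the number of services in one inter-arrival time. Banik, Chaudhry and Avram [2] added a single exponential vacation. The largest root $z_*$ is the caudal characteristic of Neuts [10]. Choudhury, Lucantoni and Whitt [5] showed that approximations based on one root can fail through their prefactor. Our concern is the root itself.

Section 6 of [2] estimates $z_*$ by multiplying a second-order expansion of $zI-S(z)$ by the stationary phase vector $\bar\pi$ and the vector of ones $\mathbf e$. The estimate is offered for light traffic, heavy traffic and tail probabilities, and as a starting value for iteration. No error bound is given. Without truncation of the expansion, their equation is the case $k=1$ of
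$$z^k=\bar\pi S(z)^k\mathbf e. \tag{1.1}$$
Taking $k>1$ is the natural improvement, since it retains the service correlation over $k$ arrivals. It amounts to using an effective bandwidth on a finite time scale; see Kelly [8].

To compare the two roots, one must compare a generating function at a finite time with its asymptotic growth rate. Existing inequalities of this kind involve further information about the chain. Wu [12] uses the symmetrized generator. In discrete time, Moulos and Anantharam [9] obtain the exact exponent with a chain-dependent prefactor. The recent bounds in [3, 13] use Poincaré or resolvent constants. Bounds that depend on the number of phases are known for a single phase-type (PH) variable, through Aldous and Shepp [1], O'Cinneide [11] and He et al. [7]. Our device of ordering the phases by a potential and using a martingale is inspired by [1, 11]. We know of no earlier error bound for (1.1).

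Let $\hat z_k$ be the root of (1.1) in $(0,1)$, and put $R_k=\ln z_*/\ln\hat z_k$. To leading order, a buffer sized from $\hat z_k$ is $R_k$ times as large as one sized from $z_*$. We prove the following for stable queues with $m$ service phases.

1. For every PH arrival law of order $\eta$, every load and $m\ge8k\eta$, the supremum over service processes satisfies
$$m-1\le\sup R_k\le m+2\sqrt{m-1}.$$
2. For every arrival law, every load and $m\ge4$, the supremum over $k$ and over Markov-modulated Poisson service satisfies
$$\frac{m-3}{\ln2}\le\sup R_k\le\Big(1+\sqrt{\tfrac{m-1}{\ln2}}\Big)^2.$$
3. Always $R_k\le(1+\sqrt{2m-2})^2$. Values $(2-o(1))m$ occur for suitable $k$, with high-order Erlang arrivals near saturation.
4. For every arrival law, load and fixed $k$, the infimum of $R_k$ is zero, already for $m=2$.

Section 3 proves the underlying inequality. Section 4 treats arbitrary loads, and Section 5 treats light and heavy traffic.

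## 2. Description of the model

**Arrivals.** Inter-arrival times are i.i.d. copies of a positive variable $A$ with finite mean $1/\lambda$ and transform $f_A^*(s)=Ee^{-sA}$. The sum of $k$ of them is $T_k$.

**Services.** The MSP has $m\ge2$ phases and matrices $L_0,L_1$, for transitions without and with a service completion. The generator $L=L_0+L_1$ is irreducible, with stationary vector $\bar\pi$. We put $\mu^*=\bar\pi L_1\mathbf e$ and assume $\rho=\lambda/\mu^*<1$.

Let $J(t)$ be the phase and $N(t)$ the number of completions when the MSP runs without interruption, independently of the arrivals. *Throughout, $J(0)$ has law $\bar\pi$.* If $L_1=\operatorname{diag}(\mu_i)$, the MSP is a Markov-modulated Poisson process (MMPP).

**Vacations.** When the system empties, the server takes one exponential vacation with rate $\gamma$. The vacation states contribute their own geometric ratio $\omega=f_A^*(\gamma)$ to the queue-length distribution [2]. Neither $z_*$ nor $\hat z_k$ depends on $\gamma$.

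**Roots.** Put $L(z)=L_0+zL_1$ and $S(z)=Ee^{L(z)A}$. For $0<z\le1$, let $\kappa(z)$ be the Perron eigenvalue of $L(z)$. It is negative for $z<1$, and the Perron eigenvalue of $S(z)$ is $\chi(z)=f_A^*(-\kappa(z))$. Define
$$G_k(z)=\bar\pi S(z)^k\mathbf e=Ez^{N(T_k)},$$
$$F_k(u)=ku+\ln G_k(e^{-u}),\qquad F(u)=u+\ln\chi(e^{-u}).$$

Each $F_k$ is convex, and $F_k/k\to F$ by the Perron–Frobenius theorem. Both $F_k/k$ and $F$ vanish at zero with slope $1-1/\rho<0$. They tend to infinity because $G_k$ and $\chi$ are bounded away from zero. Hence $F$ and $F_k$ each have one positive zero, denoted by $\zeta$ and $\hat\zeta_k$, and change sign there from negative to positive. We set
$$z_*=e^{-\zeta},\qquad \hat z_k=e^{-\hat\zeta_k},\qquad R_k=\zeta/\hat\zeta_k.$$
For a fixed queue, $R_k\to1$. Any nonzero root of $\det[zI-S(z)]=0$ in the open unit disc satisfies $|z|\le\chi(|z|)$, so $z_*$ is indeed dominant.

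## 3. The generating function of the number of customers served

For $\nu\ge1$, write
$$c(\nu)=\big(1+\sqrt{\nu(m-1)}\big)^2.$$
In particular, $c(1)=m+2\sqrt{m-1}$.

We shall use Frank's separation theorem [6]. It states that if $\Phi\le\Psi$ are respectively supermodular and submodular functions on the subsets of a finite set, both zero at $\emptyset$, then there are real numbers $w_l$ with $\Phi(I)\le\sum_{l\in I}w_l\le\Psi(I)$ for all $I$.

**Theorem 3.1.** *Let $g$ be a real function on the phases and let $u\ge0$. Suppose that $L(e^{-u})+\operatorname{diag}(g)$ has Perron eigenvalue zero. For $t\ge0$, put*
$$X=\int_0^t g(J(s))\,ds-uN(t).$$
*Then $E\psi(X/c)\le0$ for all $c\ge c(\nu)$ in each of the following cases:*

- *(i) $\nu=2$ and $\psi(x)=e^x-1$;*
- *(ii) $\nu=1$, with $\psi(x)=e^x-1$ for $x\le0$ and $\psi(x)=x$ for $x>0$;*
- *(iii) $\nu=1/\ln2$, $\psi(x)=e^x-1$ and $u=0$.*

**Proof:** In each case $\psi$ is increasing and convex, with $\psi(0)=0$ and $\psi(x)\le e^x-1$. By convexity it suffices to treat $c=c(\nu)$. Put
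$$K=m-1,\qquad p=\frac1{1+\sqrt{\nu K}}\le\frac12,\qquad q=1-p,\qquad \beta=\frac q\nu .$$
Then $c=1/p+K/\beta$. Define
$$a(y)=-\frac1p\ln(q+pe^{-y}),\qquad y\in\mathbb R.$$
This function is increasing and concave, with $a(0)=0$ and $a'(0)=1$. Thus $a(y)\le y$ everywhere.

For $\delta\ge0$, let $b(\delta)=\delta$ in cases (i) and (ii), and $b(\delta)=-a(-\delta)$ in case (iii). On $[0,\infty)$, $a$ is subadditive, $b$ is convex and superadditive, and $0\le a\le b$. Appendix A verifies that
$$\psi(\beta a(\delta))+\psi(-\beta b(\delta))\le0,\qquad\delta\ge0. \tag{3.1}$$

*Step 1: a change of measure.* Write the positive right eigenvector as $(e^{h_i})$, and number the phases so that $h_1\le\dots\le h_m$. A transition $\tau$ from $i$ to $j$ with $n_\tau\in\{0,1\}$ completions has rate $r_\tau=(L_{n_\tau})_{ij}$, where $j\ne i$ if $n_\tau=0$. Put $y_\tau=un_\tau+h_i-h_j$. The eigenvector equation reads
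$$\sum_{\tau\text{ from }i}r_\tau(1-e^{-y_\tau})=g(i).$$
Since $e^{-pa(y)}-1=-p(1-e^{-y})$, it follows that
$$pg(i)+\sum_{\tau\text{ from }i}r_\tau\big(e^{-pa(y_\tau)}-1\big)=0.$$
By the Feynman–Kac formula, the variable
$$Z=\exp\Big(p\int_0^tg(J(s))\,ds-p\sum_\tau a(y_\tau)\Big)$$
therefore has mean one, where the sum is over the transitions in $(0,t]$. Moreover,
$$X=\frac1p\ln Z+\sum_\tau\big(a(y_\tau)-un_\tau\big). \tag{3.2}$$

*Step 2: reduction to the endpoints.* Let $\delta_l=h_{l+1}-h_l$ for $1\le l\le K$, and consider a transition from $i$ to $j$.

If $j\le i$, then $a'\le1$ on $[0,\infty)$ gives
$$a(y_\tau)-un_\tau\le a(h_i-h_j)\le\sum_{j\le l<i}a(\delta_l).$$
If $j>i$, we use $a(y)\le y$ in cases (i) and (ii), and $u=0$ in case (iii), to obtain
$$a(y_\tau)-un_\tau\le-b(h_j-h_i)\le-\sum_{i\le l<j}b(\delta_l).$$

Successive crossings of the gap between $l$ and $l+1$ alternate in direction. Each pair contributes at most $a(\delta_l)-b(\delta_l)\le0$. Hence the sum in (3.2) is at most
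$$\Xi=\sum_{l\in D}a(\delta_l)-\sum_{l\in U}b(\delta_l),$$
where
$$D=\{l:J(t)\le l<J(0)\},\qquad U=\{l:J(0)\le l<J(t)\}.$$
At most one of these sets is nonempty. Since $J(0)$ and $J(t)$ have the same law,
$$P(l\in D)=P(l\in U)\quad\text{for every }l. \tag{3.3}$$

*Step 3: separation.* For $I\subseteq\{1,\dots,K\}$, put
$$\Phi(I)=\psi\Big(\frac\beta K\sum_{l\in I}a(\delta_l)\Big),\qquad
\Psi(I)=-\psi\Big(-\frac\beta K\sum_{l\in I}b(\delta_l)\Big).$$
A convex function of a nonnegative additive set function is supermodular. Thus $\Phi$ is supermodular and $\Psi$ is submodular.

Let $\bar\delta=K^{-1}\sum_{l\in I}\delta_l$. Jensen's inequality, with zeros in the places outside $I$, and (3.1) give
$$\Phi(I)\le\psi(\beta a(\bar\delta))\le-\psi(-\beta b(\bar\delta))\le\Psi(I).$$
Frank's theorem and (3.3) now yield
$$E\psi(\beta\Xi/K)=E\Phi(D)-E\Psi(U)\le\sum_lw_l\big[P(l\in D)-P(l\in U)\big]=0.$$

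*Step 4: conclusion.* The weights $1/(pc)$ and $K/(\beta c)$ add to one. By (3.2), monotonicity and convexity,
$$E\psi(X/c)\le\frac1{pc}E\psi(\ln Z)+\frac K{\beta c}E\psi(\beta\Xi/K)\le\frac{EZ-1}{pc}=0.\qquad\blacksquare$$

**Corollary 3.2.** *Let $0<z<1$, $\theta=-\kappa(z)$ and $t\ge0$. Then*
$$Ez^{N(t)/c}\le e^{-\theta t/c}\qquad\text{for }c\ge c(2), \tag{3.4}$$
$$Ez^{N(t)/c}\le\frac1{1+\theta t/c}\qquad\text{for }c\ge c(1). \tag{3.5}$$
*For an MMPP, (3.4) holds for $c\ge c(1/\ln2)$.*

**Proof:** Take $g\equiv\theta$ and $u=-\ln z$. Case (i) is (3.4).

In case (ii) we have $\psi(s-y)\ge(1+s)e^{-y}-1$ for $s,y\ge0$. For $y\ge s$ this follows from $e^s\ge1+s$. For $y\le s$ it follows from $(1+s-y)e^y\ge(1+s-y)(1+y)\ge1+s$. Taking $s=\theta t/c$ and $y=uN(t)/c$ gives (3.5).

For an MMPP, apply case (iii) with $g(i)=\theta-(1-z)\mu_i$. Since $1-z^{1/c}\ge(1-z)/c$,
$$Ez^{N(t)/c}=Ee^{-(1-z^{1/c})\int_0^t\mu_{J(s)}ds}\le Ee^{-\frac{1-z}{c}\int_0^t\mu_{J(s)}ds}\le e^{-\theta t/c}.\qquad\blacksquare$$

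Two consequences do not involve the queue. Put $v(t)=\operatorname{Var}N(t)$ and $\sigma^2=\lim_{t\to\infty}v(t)/t$.

**Corollary 3.3.** *(a) For every $m$-phase MSP and every $t\ge0$, $v(t)\le c(2)\,\sigma^2t$.*

*(b) Let $J$ be a stationary irreducible chain on $m$ states with generator $L$, and let $f$ be a real function on its states. Let $\Lambda(s)$ be the Perron eigenvalue of $L+s\operatorname{diag}(f)$. With $c=c(1/\ln2)$,*
$$E\exp\Big(\frac sc\int_0^tf(J(r))\,dr\Big)\le e^{t\Lambda(s)/c}. \tag{3.6}$$
*Consequently, for $t>0$,*
$$P\Big(\frac1t\int_0^tf(J(r))\,dr\ge x\Big)\le\exp\Big(-\frac tc\sup_{s\ge0}\,[sx-\Lambda(s)]\Big).$$

**Proof:** For (a), take logarithms in (3.4) with $z=e^{-u}$, and use $\kappa(e^{-u})=-\mu^*u+\sigma^2u^2/2+O(u^3)$. The linear terms agree, and the quadratic terms give the claim. For (b), apply case (iii) with $g=sf-\Lambda(s)$, followed by Markov's inequality. $\blacksquare$

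For reversible chains, (3.6) holds with $c=1$; see [12]. Theorems 4.5 and 5.3 will show that, in general, the constants in (3.6) and in part (a) are asymptotically best possible.

## 4. Analysis of the averaged equation at an arbitrary load

### 4.1 Upper bounds

In this subsection $\theta=-\kappa(z_*)$, so that $Ee^{-\theta T_k}=z_*^k$. By the sign of $F_k$, the bound $R_k\le C$ is equivalent to
$$G_k(z_*^{1/C})\le z_*^{k/C}. \tag{4.1}$$

**Theorem 4.1.** *For every arrival law, load and $k$, we have $R_k\le c(2)$. For MMPP service, $R_k\le c(1/\ln2)$.*

**Proof:** Let $C$ be the relevant constant. Corollary 3.2 and Jensen's inequality give
$$G_k(z_*^{1/C})\le Ee^{-\theta T_k/C}\le\big(Ee^{-\theta T_k}\big)^{1/C}=z_*^{k/C}.\qquad\blacksquare$$

**Theorem 4.2.** *If $A$ is PH with $\eta$ phases, then at every load*
$$R_k\le\max\{m+2\sqrt{m-1},\ 8k\eta\}.$$

**Proof:** Aldous and Shepp [1] proved that a PH variable with $\eta$ phases has variance at least $1/\eta$ times its squared mean. For $s\ge0$, the tilted law $e^{-sx}P(A\in dx)/f_A^*(s)$ is again PH with $\eta$ phases. Indeed, it arises by conditioning the chain to be absorbed before an independent exponential time.

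If $M_s$ and $V_s$ are the mean and variance of this tilted law, then $\varphi=(f_A^*)^{-1/\eta}$ satisfies
$$\varphi''/\varphi=M_s^2/\eta^2-V_s/\eta\le0.$$
Put $n=k\eta$, $x=\zeta/\eta$ and $\Delta=e^x-1$. As $\varphi(0)=1$ and $\varphi(\theta)=1+\Delta$, concavity gives
$$Ee^{-r\theta T_k}\le(1+r\Delta)^{-n},\qquad0\le r\le1. \tag{4.2}$$
Let $C$ be the stated maximum. By (4.1), we must show that $G_k(z_*^{1/C})\le e^{-nx/C}$.

Suppose first that $x\le2$. We use (3.5), the inequality $1/(1+y)\le(1+e^{-2y})/2$ for $y\ge0$, then (4.2) and Bernoulli's inequality:
$$G_k(z_*^{1/C})\le\frac12\Big(1+\frac1{1+2n\Delta/C}\Big)=1-\frac nC\cdot\frac{\Delta}{1+2n\Delta/C}.$$
Here $2n/C\le1/4$. Also $\Delta/(1+\Delta/4)\ge x$, because
$$\Delta(1-x/4)\ge x(1+x/2)(1-x/4)\ge x.$$
Thus $G_k(z_*^{1/C})\le1-nx/C\le e^{-nx/C}$.

Now suppose that $x>2$. Since $2C\ge2c(1)\ge c(2)$, (3.4) and (4.2) give
$$G_k(z_*^{1/C})\le G_k(z_*^{1/(2C)})\le\big(1+\Delta/(2C)\big)^{-n}.$$
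With $y=e^{x/4}>1.6$, and since $C\ge4$,
$$\Delta=(y-1)(1+y+y^2+y^3)\ge8(e^{x/4}-1)\ge2C(e^{x/C}-1).$$
This again gives $G_k(z_*^{1/C})\le e^{-nx/C}$. $\blacksquare$

### 4.2 Lower bounds

For the rest of Section 4 we choose the time unit so that $\lambda=1$.

**Lemma 4.3.** *Consider stable MMPP models indexed by $\epsilon\downarrow0$, whose phases are visited cyclically with exit rates $r_i$ and service rates $\mu_i$. Suppose that $\epsilon/r_i$ is bounded and $\epsilon(1-\mu_i)/r_i\to x_i\in\mathbb R$. If $s>0$, every $1-sx_i$ is positive and $\prod_i(1-sx_i)>1$, then $\zeta>\epsilon s$ for all small $\epsilon$.*

**Proof:** Put $z=e^{-\epsilon s}$ and $\theta=-\kappa(z)$. Multiplying the eigenvector equations around the cycle gives
$$\prod_i\Big(1+\frac{(1-z)\mu_i-\theta}{r_i}\Big)=1,$$
with positive factors. If $\theta$ is replaced by $\epsilon s'$, the factors become $1-sx_i-(s'-s)\epsilon/r_i+o(1)$. For $s'$ slightly larger than $s$ and small $\epsilon$, these are positive and their product exceeds one. Each factor decreases in $\theta$, so $\theta>\epsilon s'$. Therefore
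$$\chi(z)\le f_A^*(\epsilon s')=1-\epsilon s'+o(\epsilon)<z,$$
which means that $F(\epsilon s)<0$. $\blacksquare$

**Theorem 4.4.** *Fix the arrival law, $\rho\in(0,1)$ and $k$. The supremum of $R_k$ over $m$-phase MMPPs with load $\rho$ is at least $m-1$.*

**Proof:** Put $K=m-1$, and fix $0<s<1$ and $s'>1/K$. For $d\in(0,1)$, take a cycle with the following phases.

- The first $K$ phases have service rate $1-d$ and exit rate $\epsilon d$.
- The last phase has service rate $y_\epsilon/\epsilon^2$ and exit rate $1/\epsilon$.

The mean cycle length is $\ell=K/(\epsilon d)+\epsilon$. The load is exactly $\rho$ if
$$y_\epsilon=y+\epsilon^2/\rho,\qquad y=K\big(1+(1/\rho-1)/d\big).$$
Choose $d$ so small that $(1-s)^K(1+sy)>1$. Lemma 4.3, with $x_1=\dots=x_K=1$ and $x_m=-y$, gives $\zeta>\epsilon s$ for small $\epsilon$.

The probability that the last phase is visited during $[0,T_k]$ is at most its stationary probability plus the expected number of entries, namely $(\epsilon+k)/\ell$. The expected number of completions in the other phases is at most $(1-d)k$. Hence
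$$1-G_k(e^{-\epsilon s'})\le\frac{\epsilon+k}{\ell}+\epsilon s'(1-d)k=\epsilon k\big[s'-d(s'-1/K)\big]+o(\epsilon).$$
For small $\epsilon$ this is less than $1-e^{-\epsilon s'k}$. Thus $\hat\zeta_k<\epsilon s'$ and $R_k>s/s'$. Let $s\uparrow1$ and $s'\downarrow1/K$. $\blacksquare$

The next example uses a longer horizon, which can contain a whole build-up of the queue while missing the drain that follows it.

**Theorem 4.5.** *Fix the arrival law, $\rho\in(0,1)$ and $m\ge4$. The supremum of $R_k$ over all $k$ and all $m$-phase MMPPs with load $\rho$ is at least*
$$\frac1{1-2^{-1/(m-3)}}\ge\frac{m-3}{\ln2}.$$

**Proof:** Put $K=m-3$, and fix $0<s<1$ and $1-2^{-1/K}<s'<1$. For large $H$, let
$$t=\sqrt H,\qquad\ell=K+1+2H,\qquad y=K+(1/\rho-1)\ell.$$
Let $J^0$ be a stationary chain cycling through these phases.

| Stage | Phases | Mean sojourn per phase | Service rate |
|---|---|---|---|
| build-up | $K$ | $1$ | $0$ |
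| first hold | $1$ | $H$ | $1$ |
| drain | $1$ | $1$ | $1+y$ |
| second hold | $1$ | $H$ | $1$ |

The mean service rate is $(2H+1+y)/\ell=1/\rho$. Put $Y=\int_0^t(1-\mu_{J^0(r)})\,dr$.

The window $[0,t]$ meets a drain with probability at most $(t+1)/\ell$. If it does not, then $Y\ge0$. Build-ups begin at rate $1/\ell$, and their duration $\Gamma$ is a sum of $K$ unit exponentials. If a build-up lies inside the window and both adjacent holds last longer than $t$, then the window meets no drain or other build-up, and $Y=\Gamma$. Therefore
$$Ee^{s'Y}-1\ge-\frac{t+1}{\ell}+\frac{e^{-2t/H}}{\ell}E\big[(t-\Gamma)^+(e^{s'\Gamma}-1)\big].$$
After multiplication by $\ell/t$, the right side tends to $(1-s')^{-K}-2>0$ as $H\to\infty$. Fix $H$ so large that
$$Ee^{s'Y}>1\qquad\text{and}\qquad(1-s)^K(1+sy)>1.$$

Now use the phase process $J(r)=J^0(\epsilon r)$ with the same service rates, and take $k=\lceil t/\epsilon\rceil$. The load is still $\rho$. Lemma 4.3, with $x_i=1,\dots,1,0,-y,0$, gives $\zeta>\epsilon s$ for small $\epsilon$.

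The laws of large numbers for the arrivals and for the Poisson process give $\epsilon(k-N(T_k))\to Y$ in distribution. These variables are at most $t+\epsilon$, so
$$e^{F_k(\epsilon s')}=Ee^{\epsilon s'(k-N(T_k))}\to Ee^{s'Y}>1.$$
Hence $\hat\zeta_k<\epsilon s'$ and $R_k>s/s'$ for small $\epsilon$. Let $s\uparrow1$ and $s'\downarrow1-2^{-1/K}$. $\blacksquare$

The proofs of Corollary 3.2 and Theorem 4.1 turn any valid constant $c\ge1$ in (3.6) into the bound $R_k\le c$ for MMPPs. Thus the constant in (3.6) cannot be reduced below $(m-3)/\ln2$.

### 4.3 Absence of a reverse bound

**Theorem 4.6.** *Fix the arrival law, $\rho\in(0,1)$ and $k$. The infimum of $R_k$ over two-phase MMPPs with load $\rho$ is zero.*

**Proof:** Take service rates $0$ and $2/\rho$, with both switching rates equal to $\epsilon$. Then $\kappa(z)\ge L(z)_{11}=-\epsilon$, so $z_*\ge f_A^*(\epsilon)\to1$. On the other hand,
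$$G_k(z)\to\tfrac12+\tfrac12f_A^*\big(2(1-z)/\rho\big)^k.$$
The limit has left derivative $k/\rho>k$ at $z=1$. It is therefore less than $z^k$ at some fixed $z<1$. For small $\epsilon$ we have $\hat z_k<z$, so $\hat\zeta_k$ stays away from zero while $\zeta\to0$. $\blacksquare$

## 5. Approximation based on one root in light and heavy traffic

We now fix the MSP and let $A=A_0/\lambda$, where $EA_0=1$.

### 5.1 Light traffic

Let $-\theta_0$ be the dominant eigenvalue of $L_0$. He et al. [7] proved that an $m$-phase PH variable $Y$ whose subgenerator has dominant eigenvalue $-\theta_0$ satisfies
$$EY^{n+1}\le\frac{m+n}{\theta_0}\,EY^n,\qquad n=0,1,\dots \tag{5.1}$$
Equality holds for the Erlang law of order $m$.

**Theorem 5.1.** *Let $A_0$ be PH, with density asymptotic to $b_0x^{j-1}/(j-1)!$ at zero, where $b_0>0$. Then*
$$\lim_{\lambda\downarrow0}\frac{\hat z_1}{z_*}=\theta_0^j\,\bar\pi(-L_0)^{-j}\mathbf e\le\frac1{j+1}\binom{m+j}{j},$$
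*with equality for i.i.d. Erlang service times of order $m$.*

**Proof:** The density of $A_0$ is bounded by a multiple of $x^{j-1}$. Dominated convergence gives
$$\lambda^{-j}S(z)\to b_0(-L(z))^{-j}$$
uniformly on $[0,1/2]$. Both roots are therefore eventually below $1/2$, and then tend to zero. It follows that
$$z_*\sim b_0\lambda^j\theta_0^{-j},\qquad\hat z_1\sim b_0\lambda^j\,\bar\pi(-L_0)^{-j}\mathbf e.$$
The stationary service time $Y$ is PH with representation $(\bar\pi L_1/\mu^*,L_0)$. Since $\bar\pi L_1=-\bar\pi L_0$,
$$\bar\pi(-L_0)^{-j}\mathbf e=\frac{EY^{j+1}}{(j+1)!\,EY}.$$
Apply (5.1) for $n=1,\dots,j$. $\blacksquare$

### 5.2 Heavy traffic

Choose the time unit so that $\mu^*=1$. Then $\lambda=\rho$.

**Theorem 5.2.** *Let $A_0$ be deterministic or PH, with variance $c_A^2$. Let $T_k^0$ be the sum of $k$ independent copies of $A_0$. Then*
$$\lim_{\rho\uparrow1}R_k=\frac{Ev(T_k^0)+kc_A^2}{k(\sigma^2+c_A^2)}. \tag{5.2}$$

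**Proof:** Corollary 3.3(a) implies $\sigma^2>0$. Both $F$ and $F_k$ are analytic in $(u,\rho)$ near $(0,1)$, and
$$\frac{F(u)}u=1-\frac1\rho+\frac u2\Big(\frac{\sigma^2}\rho+\frac{c_A^2}{\rho^2}\Big)+O(u^2),$$
$$\frac{F_k(u)}u=k\Big(1-\frac1\rho\Big)+\frac u2\operatorname{Var}N(T_k)+O(u^2).$$
At $\rho=1$, $\operatorname{Var}N(T_k)=Ev(T_k^0)+kc_A^2$. The implicit function theorem gives the first-order behaviour of both zeros, and hence (5.2). $\blacksquare$

The averaged equation thus gives the correct heavy-traffic decay rate if and only if $Ev(T_k^0)=k\sigma^2$. The next example shows how far this can fail.

**Theorem 5.3.** *For all large $m$ there are an $m$-phase MSP with $\mu^*=1$ and an integer $k$ such that*
$$v(k)\ge(2-o(1))\,m\,\sigma^2k\qquad(m\to\infty).$$
*For this MSP, $R_k\ge(2-o(1))m$ with Erlang arrivals of sufficiently high order and $\rho$ sufficiently close to one.*

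**Proof:** Put $B=\lceil m^{3/4}\rceil$, $k=\lceil m^{7/8}\rceil$ and $K=m-3B$. The MSP cycles through a run, a pause, a second run and a burst.

- Each *run* uses $B$ phases. It produces i.i.d. Erlang service times of order $B$ and mean one, and ends after each completion with probability $1/m$.
- The *pause* produces no completions. Its duration is Erlang of order $K$ with mean $B-1$.
- The *burst* has $B$ consecutive phases of rate $B$, each ending with a completion.

There are $3B+K=m$ phases. The mean cycle length and the mean number of completions per cycle both equal $\ell=2m+B$, so $\mu^*=1$.

By the renewal-reward variance formula, $\ell\sigma^2$ is the variance of the number of completions in a cycle minus its length. The four stages are independent, so
$$\ell\sigma^2=\frac{2m}B+\frac{(B-1)^2}K+\frac1B\sim\frac{B^2}m. \tag{5.3}$$

Pauses and bursts each begin at rate $1/\ell$. Condition, in the Palm sense, on one beginning at a time in $(0,k-2B)$. Uniformly in that time, the following statements hold with probability $1-o(1)$.

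1. Both adjacent runs contain more than $2k$ services, because $k/m\to0$.
2. In each of these runs, read outwards from the pause or burst, the first $2k$ partial sums of service times are within $\sqrt k$ of their indices. Kolmogorov's inequality bounds each failure probability by $2/B$.
3. The pause lasts $(1+o(1))B$, or the burst lasts at most $2$, by Chebyshev's inequality.

On this event, $[0,k]$ meets no other pause or burst. Since $\sqrt k=o(B)$, we also have $|N(k)-k|=(1+o(1))B$. No sample path is counted twice when we integrate over the starting time and add the two types. Campbell's formula and $B=o(k)$ therefore give
$$v(k)=E(N(k)-k)^2\ge(2-o(1))\frac{kB^2}{\ell}.$$
Together with (5.3), this proves the first claim.

For Erlang arrivals of order $\eta$, we have $c_A^2=1/\eta$, and $T_k^0\to k$ in mean as $\eta\to\infty$. The function $v$ is continuous and at most linear in growth. Hence (5.2) tends to $v(k)/(k\sigma^2)$, which proves the second claim. $\blacksquare$

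## 6. Numerical results and discussion

Table 1 evaluates the proved bounds, rounded outwards.

**Table 1:** Bounds on the worst value of $R_k$.

| $m$ | PH arrivals, fixed $k$, $8k\eta\le m$ | MMPP service, all $k$ | Any MSP, all $k$ |
|---|---|---|---|
| 10 | 9 to 16 | 10.0 to 21.2 | at most 27.5 |
| 100 | 99 to 119.9 | 139.9 to 167.8 | at most 227.2 |
| 1000 | 999 to 1063.3 | 1438.3 to 1518.2 | at most 2088.4 |

For $m\ge37$ we have $(m-3)/\ln2>m+2\sqrt{m-1}$. Thus, for any PH arrival law of order $\eta$, any load and $m\ge\max\{37,8\eta\}$, some $k>1$ has a strictly larger worst-case ratio than $k=1$. This happens although $R_k\to1$ for each individual queue.

The vacation does not hide these errors. In the examples of Theorems 4.4–4.6 and 5.3, $z_*$ tends to one. In Theorems 4.4 and 4.5 this follows from $\zeta\le c(2)\hat\zeta_k\to0$. Hence $z_*>\omega$ eventually, for any fixed vacation rate.

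## 7. Conclusions and future scope

The averaged equation of [2] can overestimate the decay rate by an unbounded factor, even with two service phases. It can underestimate that rate only by a factor linear in the number of phases. For PH arrivals with fixed $\eta$ and $k$, the leading constant is $1$. When $k$ is unrestricted, it is $1/\ln2$ for MMPP service and $2$ in general.

These constants are sharp as $m\to\infty$, but the exact suprema for finite $m$ remain open. The constant $2$ was reached with nearly deterministic arrivals close to saturation. Its counterpart for general MSP service with a prescribed arrival law and load is also open.

## Appendix A. Proof of (3.1)

Let $W(\delta)$ denote the left side of (3.1). Then $W(0)=0$, and $a'(\delta)=e^{-\delta+pa(\delta)}$.

*Case (i).* Here $p+\beta=1-\beta$. Since $a(\delta)\le\delta$,
$$W'=\beta\big(e^{-\delta+(p+\beta)a}-e^{-\beta\delta}\big)\le0.$$

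*Case (ii).* Here $\beta=q$, and
$$W'=q\big(e^{-\delta+pa}-e^{-q\delta}\big)\le0.$$

*Case (iii).* Here $b'=e^{\delta-pb}$, so
$$W'=\beta\big(e^{-\delta+(p+\beta)a}-e^{\delta-(p+\beta)b}\big).$$
This has the sign of $(p+\beta)(a+b)-2\delta$. Now
$$(a+b)'=\frac{2p+2q\cosh\delta}{p^2+q^2+2pq\cosh\delta}$$
is nondecreasing for $\delta\ge0$, because $q\ge p$. Thus $(p+\beta)(a+b)-2\delta$ is convex and vanishes at zero. It can change sign only from negative to positive, and so $W\le\max\{W(0),W(\infty)\}$.

Finally, $W(\infty)=q^{-\beta/p}-2\le0$, since $\beta=q\ln2$ and $\ln(1/q)\le p/q$. $\blacksquare$
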